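# Timed Gossip Attains Full-Interaction Regret in Multi Agent Multi Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large network of learners should benefit from collaboration at every horizon, and not only in the limit. We study this question in the model of Sankararaman, Ganesh and Shakkottai. There, $n$ agents with independent Poisson clocks play one $K$-armed bandit and occasionally push an arm-id to a uniformly random agent.

For every $\beta>1$, we give an algorithm in which each agent sends at most $\beta\log T$ arm-ids in its first $T$ plays. It needs neither the horizon nor the gap $\Delta$. With $m=\lceil K/n\rceil$, the regret of every agent is
$$O_\beta\!\left(\min\left\{\frac{m\log(e+T\Delta^2/m)+\log n}{\Delta},\ \sqrt{(m+\log n)T}\right\}\right),$$
and the total regret attains the Lai–Robbins constant. Earlier gap-dependent bounds for arm-id gossip have an additive term of order at least $m/\Delta^2$. The improvement comes from letting agents with better arms speak earlier.

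We complement this with three lower bounds. For $K\ge n\log n$, the regret is within a constant factor of the best possible under unlimited communication. The guarantee is impossible for any $\beta<1$. Finally, gossip on a fixed schedule needs $\Omega(\log n\log T)$ messages per agent to reach the optimal worst-case regret, however long the messages are.

## 1 Introduction

When $n$ agents face the same Multi Armed Bandit (MAB), pooling their observations divides the cost of exploration by $n$. Sankararaman, Ganesh and Shakkottai [1] showed that much of this gain survives when agents only pass occasional recommendations to random peers. Later work improved the coefficient of $\log T$ in the regret [2] and then made it optimal [3].

These bounds also contain a term, independent of $T$, for the time spent waiting to hear of the best arm. For small gaps, this term can exceed the whole regret of an agent who ignores the network. In this paper we reduce it to $O((\lceil K/n\rceil+\log n)/\Delta)$, while sending fewer messages.

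### 1.1 Model Overview

Each agent plays an arm whenever its own Poisson clock rings. It may then send one arm-id, which goes to a uniformly random agent. There is no coordinator and no common clock. As in [1], the decision to send may depend on what the agent has observed.

### 1.2 Model Motivations

One example in [1] is a group of diners who recommend restaurants to one another. A delighted diner tends to speak up sooner than a merely satisfied one. The first recommendation to circulate is then likely to be among the best, although nobody has reported a score. Our algorithm is built on this effect.

### 1.3 Main Result

Take $K=n$. Given a lower bound on $\Delta$ of the right order, the guarantee stated in [1] is
$$O\!\left(\frac{\log n\,\log T}{\Delta}+\frac{\log^3 n\,\log\log n}{\Delta^2}\right).$$
With no knowledge of $\Delta$, we obtain
$$O\!\left(\frac{\log T+\log n}{\Delta}\right).$$
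The number of messages per agent falls from order $n\log T$ to $\beta\log T$, for any fixed $\beta>1$. Theorem 1 gives the result for all $n$ and $K$. Logarithms are natural unless a base is shown.

### 1.4 Comparison with Benchmark Systems

**1. No communication** - An isolated agent has regret of order $K\log(T)/\Delta$, and of order $\sqrt{KT}$ in the worst case.

**2. Full interaction** - The benchmark used in [1] for agents who share everything is $O\big(\frac{K}{n\Delta}\log(nT)\big)$. We meet it at every horizon whenever $K\ge n$. For $K\ge n\log n$ we also meet the sharper rates $\frac{K}{n\Delta}\log(e+nT\Delta^2/K)$ and $\sqrt{KT/n}$, which are optimal under full interaction.

**Organization of the Paper** - Sections 2 and 3 describe the model and the algorithm. Section 4 states the results, Section 5 outlines the proof, and Section 6 discusses earlier work. Complete proofs are in Appendices A–E.

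## 2 Problem Setting

There are $n\ge2$ agents and $K\ge 2$ Bernoulli arms with unknown means. For the analysis, we label the arms so that $1>\mu_1>\mu_2\ge\dots\ge\mu_K>0$. Put $\Delta_k=\mu_1-\mu_k$ and $\Delta=\Delta_2$. We also write $\mu(k)$ for $\mu_k$, and $\mathrm{kl}$ for the Bernoulli relative entropy.

### 2.1 System Model

**Clock Process** - The agents have independent unit-rate Poisson clocks, whose rings are called *epochs*. The $t$-th epoch of agent $i$ occurs at time $\Gamma_i(t)$. An agent can count its own epochs but does not observe continuous time.

**Agent's Actions** - At each epoch, an agent plays an arm and receives an independent reward. It may then send one arm-id. The message is delivered at once to one of the other $n-1$ agents, drawn uniformly and independently after the decision to send. An agent's decisions depend only on its own plays, rewards, received messages and private randomness.

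### 2.2 Performance Metric

If agent $i$ plays arm $I_i^{(t)}$ at its $t$-th epoch, its regret after $T$ epochs is
$$R_i^{(T)}=\sum_{t=1}^T\big(\mu_1-\mu(I_i^{(t)})\big).$$

### 2.3 Model Assumptions

As in [1], the agents divide the arms beforehand. We fix any partition $S_1,\dots,S_n$ of the arms with $|S_i|\le m:=\lceil K/n\rceil$. Some sets are empty when $n>K$. We do not assume a known lower bound on $\Delta$.

## 3 Algorithm

The algorithm has two integer parameters: a fan-out $d$ and a growth factor $\rho\ge\max(8,d)$.

### 3.1 Notation

Let $\tau_j=\rho^j$. Phase $1$ of an agent consists of its first $8\tau_1$ epochs. For $j\ge2$, phase $j$ consists of its epochs $8\tau_{j-1}+1,\dots,8\tau_j$. During phase $j$, agent $i$ holds a *favourite* arm $a_i^{(j)}$ and a *level* $\lambda_i^{(j)}$.

Certain plays of the arms in $S_i$, specified below, are called *index plays*. Let $\hat\mu_{k,N}$ be the average reward of the first $N$ index plays of arm $k$, counted over all phases. Put
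$$g(v)=\log\big(1+v\log^3(e+v)\big).$$
In phase $j$, an arm $k$ with $N$ previous index plays has index $U^{(j)}_{k,N}$. Here $U^{(j)}_{k,0}=1$, and for $N\geq 1$,
$$U^{(j)}_{k,N}=\sup\left\{y\in[\hat\mu_{k,N},1]:\ N\,\mathrm{kl}(\hat\mu_{k,N},y)\le g\!\left(\frac{\tau_j}{mN}\right)\right\}.$$
This quantity is non-decreasing in $j$.

### 3.2 Algorithm Description

**Initialization** - Agent $i$ starts with an arbitrary favourite and with $\lambda_i^{(1)}=0$. In phase $j$, with $\tau=\tau_j$, it goes through three stages.

**Exploration (until epoch $2\tau$)** - At each epoch, the agent checks whether some arm of $S_i$ has index at least $\lambda_i^{(j)}$. If so, it plays an arm of $S_i$ with the largest index, and this is an index play. Otherwise it plays its favourite.

**Appraisal (epochs $2\tau+1$ to $5\tau$)** - Call an arm *frequent* if it was played at least $\tau/(2m+2)$ times in the exploration just completed. Among the epochs of that exploration at which a frequent arm was played, the agent draws two, independently and uniformly. The arms played at these two epochs and the favourite are its three *candidates*, with repetitions allowed.

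The agent plays each candidate $\tau$ times. The largest of the three average rewards is its *bid* $b_i$, and a candidate attaining it is its *nominee*.

**Auction (epochs $5\tau+1$ to $8\tau$)** - The agent plays $a_i^{(j)}$ throughout. The *price* at epoch $t$ is $p(t)=7-t/\tau$. The agent *fires* at the first epoch $f_i>5\tau$ at which either

1. it has received a message since its epoch $5\tau$, or
2. $p(f_i)\le b_i$.

In the first case, $a_i^{(j+1)}$ is any arm so received. Otherwise $a_i^{(j+1)}$ is the nominee. The agent sets $\lambda_i^{(j+1)}=p(f_i)$ and sends the id of $a_i^{(j+1)}$ at each of the epochs $f_i,\dots,f_i+d-1$. It ignores all other incoming messages.

### 3.3 Remarks on the Algorithm

Since $\rho\ge 8$, each exploration lasts at least $\tau$ epochs. It uses at most $m+1$ arms, so frequent arms account for at least $\tau/2$ of its epochs.

Since $\tau b_i$ is an integer, $f_i\le7\tau-\tau b_i$. Hence
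$$0\le b_i\le\lambda_i^{(j+1)}<2. \tag{1}$$
An agent that fires without a message has $\lambda_i^{(j+1)}=b_i$ and $f_i\ge6\tau$. Since $d\le\tau$, every agent sends exactly $d$ messages in each phase. The rewards affect the content and timing of these messages, but not their number.

## 4 Main Result

**Theorem 1.** *For every $\beta>1$ there are parameters $d,\rho$ and a constant $C$, depending only on $\beta$, with the following property. For all $n,K\ge2$, every instance, every agent $i$ and every $T\ge1$, the agent sends at most $\beta\log T$ arm-ids in its first $T$ epochs, and*
$$\mathbb E[R_i^{(T)}]\le C\left(\sum_{k\in S_i\setminus\{1\}}\frac{\log(e+T\Delta_k^2/m)}{\Delta_k}+\frac{m+\log n}{\Delta}\right), \tag{2}$$
$$\mathbb E[R_i^{(T)}]\le C\sqrt{(m+\log n)\,T}. \tag{3}$$
*Moreover,*
$$\limsup_{T\to\infty}\frac{\mathbb E[R_i^{(T)}]}{\log T}\le\sum_{k\in S_i\setminus\{1\}}\frac{\Delta_k}{\mathrm{kl}(\mu_k,\mu_1)}. \tag{4}$$

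**Remark 2.** For each $c>0$, the function $x\mapsto\log(e+cx^2)/x$ is decreasing. The sum in (2) is therefore at most $m\log(e+T\Delta^2/m)/\Delta$. In comparison, Theorem 1 of [1] has a leading term of order $(m+\log n)\log(T)/\Delta$ and an additive term of order at least $(m+\log n)\log^2(n)/\Delta^2$.

**Remark 3.** Summing (4) over the agents gives the Lai–Robbins constant [4]. The bound (4) on its own was obtained in [3], in slotted time and with polynomially many messages. We include it to show that the finite-time bounds cost nothing in the limit.

The next theorem shows in what sense Theorem 1 is best possible. All three parts allow messages of unlimited length.

**Theorem 4.**

*(i) (Full interaction.) Let $K\ge n$, $0<\Delta\le1/8$ and $T\ge K/(n\Delta^2)$. For every algorithm, even one that shares all observations instantly, there is an instance with gap $\Delta$ on which*
$$\frac1n\sum_{i=1}^n\mathbb E[R_i^{(T)}]\ge\frac{K}{128\,n\Delta}\log\left(1+\frac{nT\Delta^2}{K}\right).$$

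*(ii) (Smaller budgets.) Let $0\le\beta<1$ and $b_0\ge0$. There is $c>0$ such that the following holds for all large $n$, with $K=n$ and $T=\lfloor n/2\rfloor$. Suppose that recipients are uniformly random and that, for every $t$, each agent sends at most $b_0+\beta\log t$ messages in its first $t$ epochs. Then for every agent $i$, some instance with gap $1/2$ has $\mathbb E[R_i^{(T)}]\ge c\,n^{1-\beta}$.*

*(iii) (Fixed schedules.) Let $\beta>1$ and $n,K\ge2$. Suppose that recipients are uniformly random and that agents send only at epochs in a common deterministic set. Let $B(t)$ count its elements up to $t$, and assume $\liminf_{t\to\infty} B(t)/\log t<\beta$. Then for every agent $i$ and infinitely many $T$, some instance has*
$$\mathbb E[R_i^{(T)}]\ge\frac{\sqrt{1-1/\beta}}{192}\;n^{1/(2\beta)}\sqrt{\frac{KT}{n}}.$$

### 4.1 Discussion

Suppose $K\ge n\log n$. Throughout the range of part (i), the bound (2) matches the lower bound for instances of gap $\Delta$ up to a constant factor. Taking $\Delta=\sqrt{K/(nT)}$ shows that (3) is also optimal for all $T\ge64K/n$.

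In the setting of part (ii), the right side of (2) is $O(\log n)$. Thus the guarantee of Theorem 1 is attainable for every $\beta>1$ and for no $\beta<1$.

The moment at which one of our agents speaks carries information. The model of [1] permits this, although the algorithm given there follows a fixed schedule. Part (iii) shows that longer messages cannot replace this freedom. A fixed schedule with $O(\log T)$ messages, uniformly in $n$, loses a power of $n$. A fixed schedule with regret $O(\sqrt{KT/n})$ at all horizons needs $\Omega(\log n\log T)$ messages.

### 4.2 Algorithm Intuition and Challenges in Analysis

A rumor needs about $\log n$ hops to reach a typical agent. If messages are sent at geometrically spaced epochs, these hops multiply the waiting time by a power of $n$. If they are sent in quick succession, there is no time to test a recommendation before passing it on.

The auction removes the need to test. The highest bidder fires first, up to clock error, and its recommendation spreads while the price is almost unchanged. Any recommendation that arrives sooner must come from a nearly equal bid. Clocks disagree by about $\sqrt{\tau\log n}$ epochs, which corresponds to a price error of $\sqrt{\log(n)/\tau}$. This is the same order as the sampling error in the bids.

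Two difficulties remain. With constant fan-out, each auction misses a constant fraction of the agents. Also, an agent that adopts a poor arm with an inflated level may stop exploring. We must therefore control the recovery from errors at every scale of accuracy.

## 5 Proof Sketch

The proof follows the *shortfall*
$$D_i^{(j)}=\mu_1-\min\{\lambda_i^{(j)},\mu(a_i^{(j)})\}\in[0,1].$$
When it is small, the favourite is good and the level is high enough to prevent needless exploration.

### 5.1 Analysis of One Phase

The owner of the best arm finds a candidate whose gap is about $\sqrt{(m+\log n)/\tau_j}$ (Proposition 8). The auction gives a shortfall of this order to every agent joined to the owner by a short path in that phase's random graph. The shortfall of any other agent grows by at most the same order (Lemma 6).

### 5.2 Analysis across Phases

A given agent lacks a short path with probability at most $e^{-(1-o(1))d}$, uniformly in $n$ (Theorem 5). Each consecutive miss multiplies its waiting time by $\rho$. The expected cost is therefore controlled when $\log\rho$ is slightly smaller than $d$ (Proposition 9). The number of messages is about $(d/\log\rho)\log T$, which explains the threshold $\beta=1$.

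## 6 Related Work

The closest work after [1] is that of Chawla, Sankararaman, Ganesh and Shakkottai [2]. They removed the need to know $\Delta$ and reduced the leading term to $O(m\log(T)/\Delta)$. Their bound has an additive term of order at least $m/\Delta^2$, and it assumes a budget that eventually exceeds every multiple of $\log T$. Newton, Ganesh and Reeve [3] then obtained the constant in (4). Both papers use slotted time and pulled recommendations. They cover general gossip matrices, which we do not. The use of a permanent set of arms together with replaceable recommended arms comes from [2].

Agarwal, Aggarwal and Azizzadenesheli [5] gave gap-free bounds for synchronous agents who send arm-ids to all their neighbours. On the complete graph, their regret is $O(\sqrt{(m+n)T}\log T)$ with $O(n\log T)$ messages per agent. On a graph of diameter $D$ and maximum degree $\kappa$, it is $\tilde O(D^{3/2}\sqrt{(m+\kappa)T})$ with $O(\kappa D\log T)$ messages.

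When agents can send numerical estimates to a server, a leader or all other agents, the expected communication can be independent of the horizon [6, 7, 8]. Those protocols rely on synchronous rounds and chosen recipients.

Several ingredients of our algorithm are borrowed. Timers that decrease with a local score are used for relay selection in wireless networks [9, 10]. Competing floods with staggered starts appear in [11], and forward-once gossip with a fixed fan-out is studied in [12]. Our index and its peeling analysis adapt MOSS [13] and kl-UCB$^{++}$ [14]. Exploring an arm only when its index exceeds the estimated value of a leading arm goes back to [4], and is used in [7]. Recommending an arm by sampling from past plays is from [15]. Theorem 4(i) is a standard two-instance argument [16], adapted to Poisson clocks.

## 7 Conclusion and Open Problems

For $K\ge n\log n$, asynchronous agents who push slightly more than $\log T$ arm-ids to random peers can match full interaction up to a constant factor. Several questions remain. For smaller $K$, Theorem 1 still holds, but we do not know whether its $\log(n)/\Delta$ term is necessary. For $n\gg K$, our finite-time bounds do not give a speedup by a factor of $n$. The boundary case $\beta=1$ is also open. Finally, our constants are large and have not been optimized, and we have not evaluated the algorithm numerically.

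## References

[1] A. Sankararaman, A. Ganesh, S. Shakkottai. Social learning in multi agent multi armed bandits. arXiv:1910.02100, 2019.

[2] R. Chawla, A. Sankararaman, A. Ganesh, S. Shakkottai. The gossiping insert-eliminate algorithm for multi-agent bandits. AISTATS, 2020.

[3] C. Newton, A. Ganesh, H. Reeve. Asymptotic optimality for decentralised bandits. *Dynamic Games and Applications* 13, 2023.

[4] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6, 1985.

[5] M. Agarwal, V. Aggarwal, K. Azizzadenesheli. Multi-agent multi-armed bandits with limited communication. *JMLR* 23, 2022.

[6] Y. Wang, J. Hu, X. Chen, L. Wang. Distributed bandit learning: near-optimal regret with efficient communication. ICLR, 2020.

[7] P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, A. Russo. Optimal algorithms for multiplayer multi-armed bandits. AISTATS, 2020.

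[8] L. Yang, X. Wang, M. Hajiesmaili, L. Zhang, J. C. S. Lui, D. Towsley. Cooperative multi-agent bandits: distributed algorithms with optimal individual regret and constant communication costs. arXiv:2308.04314, 2023.

[9] A. Bletsas, A. Khisti, D. Reed, A. Lippman. A simple cooperative diversity method based on network path selection. *IEEE JSAC* 24, 2006.

[10] V. Shah, N. B. Mehta, R. Yim. Optimal timer based selection schemes. arXiv:0909.1241, 2009.

[11] G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA, 2013.

[12] A.-M. Kermarrec, L. Massoulié, A. Ganesh. Probabilistic reliable dissemination in large-scale systems. *IEEE TPDS* 14, 2003.

[13] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[14] P. Ménard, A. Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. ALT, 2017.

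[15] S. Bubeck, R. Munos, G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science* 412, 2011.

[16] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## Appendix A. Analysis of the Algorithm

Draw in advance the $d$ recipients of every agent in every phase. Those of phase $j$ form a directed graph $H_j$, in which each vertex has $d$ independent edges to uniformly chosen other vertices. Also draw in advance, for each arm, the sequence of rewards that its index plays will receive. The graphs, these sequences, the remaining reward randomness, the clocks and the private draws are all independent.

**Theorem 5.** *For every $\gamma\in(0,1)$ there are $d_0,r_0$ such that the following holds for all $d\ge d_0$, all $n\ge2$ and all vertices $s,i$. With probability at least $1-e^{-\gamma d}$, the graph $H_j$ has a path from $s$ to $i$ with at most $r:=r_0+\log_2 n$ edges.*

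The proof is in Appendix C.

**Choice of parameters** - Given $\beta>1$, put $\gamma=(1+1/\beta)/2$, $\rho=\lceil e^{d/\beta}\rceil$ and $q=e^{-\gamma d}$. Since $\gamma>1/\beta$, we can fix $d\ge d_0$ so large that
$$\rho\ge\max(8,d),\qquad q\rho\le1/2. \tag{5}$$
In Appendices A and B, the positive constants $c,C$ depend only on $\beta$ and may change from line to line.

Put $A=m+\log n$ and $\psi(u)=u\log^2(e+u)$. For $u>0$ and $v\ge1$,
$$v\,\psi(u)\le\psi(vu)\le v(1+\log v)^2\,\psi(u). \tag{6}$$
In particular, constant factors in the argument of $\psi$ can be absorbed into $C$.

Fix an agent $i$, and let $s$ be the agent with $1\in S_s$. Let $\mathcal E_j$ be the event that $H_j$ has a path from $s$ to $i$ with at most $r$ edges. These events are independent, and each fails with probability at most $q$. Let $G_j$ be the smallest gap among the three candidates of $s$ in phase $j$. We write $\mathbb P^*$ for probability conditional on all the graphs $H_1,H_2,\dots$.

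**Lemma 6.** *There are random variables $\xi_j\ge0$ such that, for all $j\geq 1$:*

*(a) $\lambda_v^{(j+1)}\le\mu(a_v^{(j+1)})+\xi_j$ for every agent $v$;*

*(b) $D_i^{(j+1)}\le D_i^{(j)}+\xi_j$;*

*(c) $D_i^{(j+1)}\le G_j+\xi_j$ on $\mathcal E_j$;*

*(d) $\mathbb P^*[\xi_j>x]\le C/\psi(\tau_jx^2/A)$ for all $x\in(0,1]$.*

The proof is in Appendix B. We next control the indices. Define
$$Z_k^{(j)}(x)=\#\{N\ge0:\ U_{k,N}^{(j)}\ge\mu_k+x\}.$$
Each value of $N$ is used by at most one index play of arm $k$, and $U^{(j)}_{k,N}$ is non-decreasing in $j$. So in phases $1,\dots,j$ together, at most $Z_k^{(j)}(x)$ index plays of $k$ are made with an index of at least $\mu_k+x$.

**Proposition 7.** *Let $x\in(0,1]$ and $u=\tau_jx^2/m$. Then*
$$\mathbb P\Big[\inf_{N\geq 0}U_{1,N}^{(j)}<\mu_1-x\Big]\le\frac{C}{\psi(u)},\qquad \big\|Z_k^{(j)}(x)\big\|_2\le\frac{C\log(e+u)}{x^2}\quad\text{for every }k.$$
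*The same bounds hold under $\mathbb P^*$.*

*Proof.* These variables depend only on the pre-drawn reward sequences, so conditioning on the graphs has no effect.

For the first bound we may assume $u\ge1$ and $x<\mu_1$. Suppose $U^{(j)}_{1,N}<\mu_1-x$. Then $N\ge1$, $\hat\mu_{1,N}<\mu_1-x$ and $N\,\mathrm{kl}(\hat\mu_{1,N},\mu_1-x)>g(u/(Nx^2))$. For $p\le\mu_1-x$,
$$\mathrm{kl}(p,\mu_1)-\mathrm{kl}(p,\mu_1-x)=\int_{\mu_1-x}^{\mu_1}\frac{z-p}{z(1-z)}\,dz\ge2x^2.$$
Therefore
$$N\,\mathrm{kl}(\hat\mu_{1,N},\mu_1)>Q(Nx^2),\qquad\text{where } Q(y)=g(u/y)+2y.$$

Let $\ell=\log(e+u)$. We have $\ell\le\max(1,y)\log(e+u/y)$ and $y^5e^{-2y}\le1$ for all $y>0$. Hence
$$e^{-Q(y)}\le\frac{y\max(1,y)^3e^{-2y}}{u\ell^3}\le\frac{\min(y,1/y)}{u\ell^3}.$$

Put $y_h=(1+1/\ell)^h$ for $h\in\mathbb Z$, and $\theta=\ell/(\ell+1)\ge1/2$. The function $Q(y)/y$ is decreasing. So if $Nx^2\in[y_{h-1},y_h]$, then $N\ge y_{h-1}/x^2$ and $\mathrm{kl}(\hat\mu_{1,N},\mu_1)\ge x^2Q(y_h)/y_h$. By Lemma 10, the probability that such an $N$ exists is at most $e^{-\theta Q(y_h)}$. Summing over $h$ gives at most
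$$(u\ell^3)^{-\theta}\sum_{h\in\mathbb Z}(1+1/\ell)^{-|h|/2}\le C\ell\,(u\ell^3)^{-\theta}\le\frac{C}{u\ell^2}.$$
The last step uses $(u\ell^3)^{1/(\ell+1)}\le e^4$.

For the second bound, let $N_0=2(1+g(u))/x^2$. If $N\ge N_0$, then $\tau_j/(mN)\le u$, and Pinsker's inequality gives $U_{k,N}^{(j)}\le\hat\mu_{k,N}+x/2$. Thus $Z_k^{(j)}(x)\le1+N_0+Y$, where $Y$ is the last $N$ with $\hat\mu_{k,N}\ge\mu_k+x/2$, or zero if there is none. Lemma 10 gives $\mathbb P[Y\ge y]\le e^{-yx^2/2}$, so $\|Y\|_2\le C/x^2$. Finally, $g(u)\le C\log(e+u)$. ∎

**Proposition 8.** *For $j\ge1$ and $x\in(0,1]$, we have $\mathbb P^*[G_j>x]\le C/\psi(\tau_jx^2/A)$.*

*Proof.* Let $u=\tau_jx^2/m\ge\tau_jx^2/A$. We may assume $u\ge1$. Consider the events
$$\mathcal B_1=\{\lambda_s^{(j)}\le\mu_1-x/2\},\qquad\mathcal B_2=\Big\{\inf_NU_{1,N}^{(j)}\ge\mu_1-x/2\Big\}.$$

If $G_j>x$, the favourite of $s$ has gap greater than $x$. If $\mathcal B_1$ also fails, then $\lambda_s^{(j)}>\mu(a_s^{(j)})+x/2$. This forces $j\ge2$ and, by Lemma 6(a), $\xi_{j-1}>x/2$. Lemma 6(d) gives the required bound for this case. Proposition 7 gives it for the failure of $\mathcal B_2$.

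On $\mathcal B_1\cap\mathcal B_2$, every exploration play of $s$ in phase $j$ is an index play with index at least $\mu_1-x/2$. The number of these plays that use an arm of gap greater than $x$ is therefore at most
$$Z=\sum_{k\in S_s}Z_k^{(j)}(x/2).$$
The two candidates are drawn from at least $\tau_j/2$ epochs. The randomness of these draws is independent of the agent's past, the graphs and the pre-drawn reward sequences. Given all of these, on $\mathcal B_1\cap\mathcal B_2$, both candidates have gap greater than $x$ with probability at most $(2Z/\tau_j)^2$. By Minkowski's inequality and Proposition 7,
$$\mathbb P^*[G_j>x,\ \mathcal B_1\cap\mathcal B_2]\le\frac{4\,\mathbb E[Z^2]}{\tau_j^2}\le\frac{C\log^2(e+u)}{u^2}\le\frac{C}{\psi(u)}.\qquad∎$$

The next proposition is the main estimate. It bounds the expected number of epochs spent with a shortfall above $x$, for every $x$.

**Proposition 9.** *For every $x\in(0,1]$,*
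$$\sum_{j\ge1}\tau_j\,\mathbb P[D_i^{(j)}>x]\le\frac{CA}{x^2}.$$

*Proof.* Put $u_j=\rho^jx^2/A$ for $j\ge0$. Fix $j\ge0$. Let $l$ be the last phase in $\{1,\dots,j\}$ for which $\mathcal E_l$ holds, with $l=0$ if there is none. The graphs determine $l$.

If $l\ge1$, Lemma 6(b) and (c) give $D_i^{(j+1)}\le G_l+\xi_l+\dots+\xi_j$. Using $\rho\ge8$, Proposition 8, Lemma 6(d) and (6), we get
$$\begin{aligned}\mathbb P^*[D_i^{(j+1)}>x]&\le\mathbb P^*[G_l>x/2]+\sum_{h\ge0}\mathbb P^*[\xi_{l+h}>2^{-h-2}x]\\&\le\frac{C}{\psi(u_l/4)}+\sum_{h\ge0}\frac{C}{\psi(2^hu_l/16)}\le\frac{C}{\psi(u_l)}.\end{aligned}$$
The final bound also holds when $l=0$, because $u_0\le1$.

The event $\{l=j-h\}$ requires $h$ specified events $\mathcal E_{j-h+1},\dots,\mathcal E_j$ to fail, so it has probability at most $q^h$. Averaging over the graphs and using (5) and (6),
$$\mathbb P[D_i^{(j+1)}>x]\le\sum_{h=0}^j\frac{Cq^h}{\psi(u_{j-h})}\le\frac{C}{\psi(u_j)}\sum_{h\ge0}(q\rho)^h(1+h\log\rho)^2\le\frac{C}{\psi(u_j)}.$$
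Since $\tau_{j+1}=\rho Au_j/x^2$, the sum in the proposition is at most
$$\frac{\rho A}{x^2}\sum_{j\ge0}\min\left\{u_j,\ \frac{C}{\log^2(e+u_j)}\right\}.$$
The terms with $u_j\le1$ sum to at most $2$. The $h$-th term after them is at most $C/h^2$. ∎

**Proof of Theorem 1.** An agent has sent a message of phase $j$ by epoch $T$ only if $5\rho^j<T$. Its message count is therefore at most $d\log T/\log\rho\le\beta\log T$.

Let $J$ be the phase containing epoch $T$, so that $\tau_J\le\rho T$. Write $D_j=D_i^{(j)}$. Fix $\eta\in(0,1]$, and let a play of arm $k$ have *cost* $\Delta_k\mathbf 1\{\Delta_k\ge\eta\}$. We split the expected cost of phases $1,\dots,J$ into three terms.

**Term 1:** This covers the plays at which the algorithm calls for the favourite. It also covers index plays of an arm $k$ in a phase with $D_j>\Delta_k/2$. Each such play costs at most $2D_j\mathbf 1\{D_j>\eta/2\}$, and phase $j$ has at most $8\tau_j$ epochs. By Proposition 9, the expected total is at most
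$$16\sum_j\tau_j\left(\frac\eta2\,\mathbb P[D_j>\eta/2]+\int_{\eta/2}^1\mathbb P[D_j>x]\,dx\right)\le\frac{CA}{\eta}.$$

**Term 2:** Any other index play of $k$ is made with an index of at least $\lambda_i^{(j)}\ge\mu_1-D_j\ge\mu_k+\Delta_k/2$. There are at most $Z_k^{(J)}(\Delta_k/2)$ such plays, and Proposition 7 bounds the mean of this count.

**Term 3:** The remaining plays appraise the two drawn candidates. Given the exploration of phase $j$, a single play of a drawn candidate has expected cost at most $2/\tau_j$ times the cost of that exploration. There are $2\tau_j$ such plays. Thus Term 3 is at most four times the sum of Terms 1 and 2.

The total expected cost is therefore at most
$$C\left(\frac A\eta+\sum_{k\in S_i:\ \Delta_k\ge\eta}\frac{\log(e+T\Delta_k^2/m)}{\Delta_k}\right). \tag{7}$$
Taking $\eta=\Delta$ proves (2).

The bound (3) is trivial when $T\le A$. Otherwise take $\eta=\sqrt{A/T}$. By the monotonicity noted in Remark 2, the sum in (7) is at most $m\log(e+A/m)/\eta\le2A/\eta$. Arms of gap below $\eta$ add at most $T\eta$ to the regret. This proves (3).

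For (4), fix the instance and $x\in(0,\Delta/2)$. By Proposition 9, the phases with $D_j>x$ contain a finite expected number of epochs in total. In every other phase, the favourite is arm $1$ and each index play has index at least $\mu_1-x$. It remains to count the plays of an arm $k\in S_i\setminus\{1\}$ in these phases.

If $N>g(\tau_J)/\mathrm{kl}(\mu_k+x,\mu_1-x)$ and $\hat\mu_{k,N}\le\mu_k+x$, then $U_{k,N}^{(J)}<\mu_1-x$. So the expected number of index plays of $k$ in these phases, up to phase $J$, is at most
$$1+\frac{g(\rho T)}{\mathrm{kl}(\mu_k+x,\mu_1-x)}+\sum_{N\ge1}e^{-2Nx^2}.$$

Arm $k$ is appraised in such a phase $j$ only if it is frequent, which requires $Z_k^{(j)}(x)\ge\tau_j/(2m+2)$. By Proposition 7 and Markov's inequality for the square, this has probability $O(\log^2(\tau_j)/\tau_j^2)$, with $m$ and $x$ fixed. The appraisal uses at most $2\tau_j$ plays of $k$, so these plays have finite expected total over all phases.

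Since $g(\rho T)/\log T\to1$, dividing by $\log T$, letting $T\to\infty$ and then letting $x\downarrow0$ proves (4). ∎

## Appendix B. Auction Analysis - Proof of Lemma 6

Fix $j$ and write $\tau=\tau_j$. Let $f_v$ and $b_v$ be the firing epoch and the bid of agent $v$ in this phase. Let $F_v=\Gamma_v(f_v)$ be its firing time. There are three sources of error.

- **Sampling.** Let $\zeta$ be the largest absolute difference between an appraisal average and the mean of the appraised arm, over the $3n$ appraisals of phase $j$.
- **Clocks.** Let $w=\max_v\max_{t\le8\tau}|\Gamma_v(t)-t|$.
- **Travel.** On $\mathcal E_j$, choose a shortest path $s=v_0,\dots,v_L=i$ as a function of $H_j$. Put $\sigma_{-1}=F_s$. For $0\le h\le L$, let $\sigma_h$ be the time of the $d$-th epoch of $v_h$ strictly after $\sigma_{h-1}$. Set $W=\sigma_L-F_s$. Off $\mathcal E_j$, set $W=0$.

Define
$$\xi_j=2\zeta+\frac{4w+W}{\tau}.$$

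**Proof of (a)–(c).** If $w\ge\tau/2$, then $\xi_j\ge2$ and all three claims are trivial. Assume $w<\tau/2$.

Messages of earlier phases are sent by epoch $8\tau_{j-1}\le\tau$, hence before time $1.5\tau$. Messages of later phases are sent after epoch $8\tau$, hence after time $7.5\tau$. Every agent starts listening at a time in $(4.5\tau,5.5\tau)$ and fires before time $7.5\tau$. So only messages of phase $j$ can cause a firing in phase $j$.

Follow the adopted messages backwards from any agent $v$. Firing times strictly decrease along this chain. It therefore ends at an agent $v'$, possibly $v$ itself, who fired without a message. We have $F_{v'}\le F_v$, and $a_v^{(j+1)}$ is the nominee of $v'$. Since $f_{v'}\ge6\tau$, it follows that every firing occurs after time $5.5\tau$, when all agents have started listening.

From $F_{v'}\le F_v$ we get $f_{v'}\le f_v+2w$. As $b_{v'}=p(f_{v'})$,
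$$\mu(a_v^{(j+1)})\ge b_{v'}-\zeta\ge\lambda_v^{(j+1)}-\zeta-2w/\tau.$$
This proves (a). Applied to $v=i$, it also gives
$$D_i^{(j+1)}\le\mu_1-\lambda_i^{(j+1)}+\zeta+2w/\tau. \tag{8}$$

The old favourite of $i$ is one of its candidates. So (1) gives $\lambda_i^{(j+1)}\ge b_i\ge\mu_1-D_i^{(j)}-\zeta$. Together with (8), this proves (b).

Now suppose that $\mathcal E_j$ holds. We claim that $v_h$ has sent all its phase-$j$ messages by time $\sigma_h$. This is clear for $h=0$. If it holds for $h-1$, then $v_h$ receives a message by time $\sigma_{h-1}$, and after it has started listening. It therefore fires no later than its first epoch after $\sigma_{h-1}$, and it finishes sending by $\sigma_h$. This argument does not depend on which arms the messages carry.

Consequently $F_i\le F_s+W$, and so $f_i\le f_s+W+2w$. By (1),
$$\lambda_i^{(j+1)}\ge b_s-\frac{W+2w}{\tau}\ge\mu_1-G_j-\zeta-\frac{W+2w}{\tau}.$$
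Together with (8), this proves (c).

**Proof of (d).** Each appraisal uses $\tau$ fresh rewards of an arm chosen beforehand. Hoeffding's inequality thus applies to it under $\mathbb P^*$.

Consider the filtration generated by the clocks up to the current time, together with all the randomness other than the clocks. The times $F_s,\sigma_0,\dots,\sigma_L$ are stopping times for it. By the strong Markov property, under $\mathbb P^*$ the variable $W$ is a sum of at most $d(r+1)$ independent unit exponentials.

For $x\in(0,1]$, union bounds and Lemma 11 now give
$$\begin{aligned}\mathbb P^*[\xi_j>x]&\le\mathbb P^*[\zeta>x/6]+\mathbb P^*[w>\tau x/12]+\mathbb P^*[W>\tau x/3]\\&\le6ne^{-\tau x^2/18}+2ne^{-\tau x^2/4608}+2^{d(r+1)}e^{-\tau x/6}\\&\le\exp(CA-c\tau x^2).\end{aligned}$$
The last step uses $r\le CA$. Since $A\ge1$, any probability is at most its own $A$-th root. Hence
$$\mathbb P^*[\xi_j>x]\le Ce^{-c\tau x^2/A}\le \frac{C}{\psi(\tau x^2/A)}.\qquad∎$$

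## Appendix C. Proof of Theorem 5

We may assume $s\ne i$. Let $\epsilon=(1-\gamma)/2$ and $r_0=\lceil32/\epsilon\rceil$. Throughout, "large $d$" means larger than a threshold depending only on $\gamma$. For a set $X$ of vertices, let $X^+$ consist of $X$ and its out-neighbours.

First suppose $n\le r_0$. If the required path is missing, there is no path from $s$ to $i$ at all. The set $X$ reachable from $s$ then has $X^+=X$ and size $k\in\{1,\dots,n-1\}$. For a fixed such set, this has probability
$$\left(1-\frac{n-k}{n-1}\right)^{dk}\le e^{-dk(n-k)/(n-1)}\le e^{-d}.$$
A union bound gives $2^{r_0}e^{-d}$, which is at most $e^{-\gamma d}$ for large $d$.

Now suppose $n>r_0$. Let $X_t$ be the set of vertices within distance $t$ from $s$, and put $t_0=\lfloor\log_2n\rfloor$.

**Step 1** - Suppose a set $X$ of size $1\le k\le n/16$ has $|X^+|<2k$. Then all its $dk$ edges end in $X\cup Y$ for some set $Y$ of $k$ further vertices. The probability that such an $X$ exists is at most
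$$\sum_{1\le k\le n/16}\binom nk^2\left(\frac{2k}{n}\right)^{dk}\le\sum_{k\ge1}\big(4e^2\,8^{2-d}\big)^k\le e^{-d}$$
for large $d$. Outside this event, $|X_t|$ at least doubles at each step until it exceeds $n/16$. Thus $|X_{t_0}|\ge n/16$.

**Step 2** - Fix disjoint sets $X,Y$ with $|X|\ge n/16$ and $|Y|\ge\epsilon n$. The probability that no edge leads from $X$ to $Y$ is at most $e^{-\epsilon dn/16}$. For large $d$, the probability that some such pair has no edge is at most
$$3^ne^{-\epsilon dn/16}\le e^{-\epsilon dn/32}\le e^{-d}.$$
Outside the two exceptional events, $|X_{t_0+1}|\ge(1-\epsilon)n$.

**Step 3** - Reveal the edges one at a time in breadth-first order from $s$, without conditioning on Steps 1 and 2. Until $i$ is found, each revealed edge ends at $i$ with conditional probability $1/(n-1)$. If $|X_{t_0+1}|\ge(1-\epsilon)n$ and $i\notin X_{t_0+2}$, then at least $d(1-\epsilon)n$ edges are revealed without finding $i$. This has probability at most $e^{-(1-\epsilon)d}$.

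Since $\gamma=1-2\epsilon$, for large $d$ we conclude that
$$\mathbb P[i\notin X_{t_0+2}]\le2e^{-d}+e^{-(1-\epsilon)d}\le e^{-\gamma d}.$$
As $t_0+2\le r$, the theorem follows. ∎

## Appendix D. Proof of Theorem 4

In this appendix the arms are not sorted by mean. We use three standard facts; for the first two see [16, Lemma 15.1 and Theorem 14.2].

- Suppose two instances differ only in arm $k$, which has means $\mu_k$ and $\mu_k'$. The relative entropy between the laws of an adaptively sampled history is then $\mathbb E[N_k]\,\mathrm{kl}(\mu_k,\mu_k')$. Here $N_k$ counts the plays of $k$, and the expectation is under the first instance.
- For any two laws and any event $E$, we have $P[E]+P'[E^c]\ge\frac12e^{-\mathrm{KL}(P,P')}$.
- For $0\le y\le\frac14$, we have $\mathrm{kl}(\frac12,\frac12+y)=-\frac12\log(1-4y^2)\le4y^2$.

**Part (i).** The first $N=\lfloor nT/2\rfloor$ plays of the whole system form a randomized single-player policy. Let $\nu_1$ have means $(\frac12+\Delta,\frac12,\dots,\frac12)$. For $k\ge2$, obtain $\nu_k$ from $\nu_1$ by raising arm $k$ to $\frac12+2\Delta$. All these instances have gap $\Delta$. Let $R$ be the largest expected regret of the $N$ plays over these instances.

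Under $\nu_1$, some arm $k\ge2$ is played at most $R/(\Delta(K-1))$ times in expectation. The relative entropy between the histories under $\nu_1$ and $\nu_k$ is then at most $z:=32R\Delta/K$. Apply the second fact to the event that arm $1$ is played at most $N/2$ times. This gives
$$2R\ge\frac{N\Delta}{4}e^{-z}.$$
Put $u=nT\Delta^2/K\ge1$. As $N\ge nT/4$, we get $ze^z\ge u$, and so $e^{2z}\ge1+ze^z\ge1+u$. Therefore
$$R\ge\frac{K}{64\Delta}\log(1+u).$$

Some of the $N$ plays may come after their agent's $T$-th epoch. The number $X$ of plays made by a given agent is $\mathrm{Bin}(N,1/n)$. Since $T\ge64$,
$$\mathbb E(X-T)_+\le\mathbb Ee^{X-T}\le e^{(e-1)T/2-T}\le e^{-8}.$$
On the instance attaining $R$, the average regret of the agents is thus at least $R/n-e^{-8}$. This is at least $R/(2n)$, because $R/n\ge(\log2)/8$. ∎

**Part (ii).** Let $M=\lfloor b_0+\beta\log n\rfloor$, and draw each agent's successive recipients in advance. We consider three events.

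The first is that none of the first $M$ recipients of any other agent is $i$. For large $n$, its probability is
$$\left(1-\frac1{n-1}\right)^{(n-1)M}\ge e^{-M(n-1)/(n-2)}\ge e^{-b_0-1}n^{-\beta}.$$

The second is that $\Gamma_i(T)<\Gamma_v(n)$ for every $v\ne i$. By Lemma 11, its probability is at least $1-2ne^{-n/100}$, which exceeds $1/2$ for large $n$.

For the third, run agent $i$ on its own rewards and randomness, with no incoming messages. If all means equal $1/4$, some arm $k$ stays unplayed during the first $T\le K/2$ epochs with probability at least $1/2$. This probability does not change when $\mu_k$ is raised to $3/4$. Take that instance, and let the third event be that $k$ stays unplayed in this isolated run.

The three events are independent. On the first two, agent $i$ receives nothing up to its $T$-th epoch, so it follows the isolated run. On all three, its regret is $T/2$. Hence $\mathbb E[R_i^{(T)}]\ge e^{-b_0-1}n^{-\beta}T/8$. ∎

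**Part (iii).** The sequence $B(t)-\beta\log t$ is unbounded below, so it has infinitely many record minima. At each such $t$,
$$B(t)-B(h)\le\beta\log(t/h)\qquad(1\le h\le t). \tag{9}$$
Take a large such $t$, and put $T=\lfloor t/2\rfloor$ and $w=t/(8n)$. By Lemma 11, with probability at least $1/2$ we have $|\Gamma_v(h)-h|\le w$ for all $v$ and all $h\le t$. Condition on this event. Then no agent reaches epoch $t$ by time $\Gamma_i(T)$.

Treat silence at a scheduled epoch as an empty message. Consider a play of agent $v$ at a time $y\le\Gamma_i(T)$. Call it *visible* if $v=i$, or if a chain of messages at increasing times in $[y,\Gamma_i(T)]$ leads from $v$ to $i$. Visibility depends only on the clocks and the recipients.

We first count the visible plays. Epochs $h<4w$ contribute at most $4wn=t/2$. Now fix $4w\le h\le t$. Every $h$-th play occurs at time $h-w$ or later. A message sent between that time and $\Gamma_i(T)$ belongs to an epoch in $[h/2,t]$. By (9), each agent sends at most $M_h=1+\beta\log(2t/h)$ such messages.

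Fix the clocks. Reveal the recipients of these messages in reverse time order, omitting those sent by $i$. Maintain a set $X$, initially $\{i\}$, and add a sender to $X$ whenever its recipient lies in $X$. Each message enlarges $X$ with conditional probability at most $|X|/(n-1)$. So at the end,
$$\mathbb E|X|\le\left(1+\frac1{n-1}\right)^{(n-1)M_h}\le e\,(2t/h)^\beta.$$
Every agent whose $h$-th play is visible belongs to $X$. Put
$$\Lambda=\int_0^\infty\min(n,y^{-\beta})\,dy=\frac{\beta}{\beta-1}\,n^{1-1/\beta}.$$
Summing over $h$, the expected number of visible plays is at most $t/2+2et\Lambda\le V:=6t\Lambda$.

Consider the data consisting of the clocks, the recipients, the agents' private randomness and the rewards of the visible plays. Every play that can influence a visible play is itself visible. These data therefore form an adaptively sampled history, and they determine the first $T$ plays of agent $i$.

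Let $P_0$ be the law of these data when all means are $1/2$. Let $P_k$ be their law when arm $k$ is raised by $x=\sqrt{K/(32V)}$, which is at most $1/4$ for large $t$. Then $\sum_k\mathrm{KL}(P_0,P_k)\le4x^2V$. Let $\pi_k$ be the fraction of the first $T$ plays of $i$ that use arm $k$. Pinsker's and Jensen's inequalities give
$$\frac1K\sum_{k=1}^K\mathbb E_k[\pi_k]\le\frac1K+\sqrt{\frac{2x^2V}{K}}\le\frac34.$$
For some $k$, the conditional expected regret is thus at least $xT/4$. Removing the conditioning and using $t\le3T$, we obtain
$$\mathbb E[R_i^{(T)}]\ge\frac{xT}{8}\ge\frac1{192}\sqrt{\frac{KT}{\Lambda}},$$
which is the stated bound. ∎

## Appendix E. Useful Tail Bounds

**Lemma 10** (standard; see [14]). *Let $\hat\mu_N$ be the average of the first $N$ terms of an i.i.d. Bernoulli($\mu$) sequence. For real $M,z>0$,*
$$\mathbb P\big[\exists N\ge M:\ \hat\mu_N\le\mu,\ \mathrm{kl}(\hat\mu_N,\mu)\ge z\big]\le e^{-Mz}.$$
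*The same holds with $\hat\mu_N\ge\mu$. In particular, $\mathbb P[\exists N\ge M:\hat\mu_N\ge\mu+x]\le e^{-2Mx^2}$ for $x>0$.*

*Proof.* If the event is non-empty, choose $p<\mu$ with $\mathrm{kl}(p,\mu)=z$. The likelihood ratio of Bernoulli($p$) to Bernoulli($\mu$) is a non-negative martingale of mean one. It is at least $e^{Nz}$ whenever $\hat\mu_N\le p$, so Ville's inequality gives the bound. The other side is symmetric. The last claim follows from Pinsker's inequality $\mathrm{kl}(p,\mu)\ge2(p-\mu)^2$. ∎

**Lemma 11.** *Let $\Gamma(t)$ be the sum of the first $t$ terms of a sequence of independent unit exponentials, and let $M\geq 1$ be an integer. Then*
$$\mathbb P\Big[\max_{t\le M}|\Gamma(t)-t|>y\Big]\le2e^{-y^2/(4M)}\quad(0<y\le M),\qquad \mathbb P[\Gamma(M)>y]\le2^Me^{-y/2}\quad(y>0).$$

*Proof.* A unit exponential $X$ satisfies $\mathbb Ee^{z(X-1)}=e^{-z}/(1-z)\le e^{z^2}$ for $|z|\le1/2$. Doob's inequality with $z=\pm y/(2M)$ gives the first bound. The second follows from Markov's inequality and $\mathbb Ee^{X/2}=2$. ∎
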